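# Asymptotically Optimal Weights for the Adaptive Barrier Method

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lange's adaptive barrier method minimizes a convex function $f(x)$ on a polytope in the unit simplex of $R^s$ by repeatedly minimizing $f(x)-\mu\sum_i w_i\ln x_i$. The constant $\mu$ is fixed, and the probability vector $w$ is the latest iterate. After $n$ steps the error is at most $\mu K/n$, where $K\le\ln s$ bounds the Kullback–Leibler divergence of a minimum point from uniform initial weights. This paper asks how much a better choice of weights can gain. An explicit rule lowers the bound to $(1+o(1))\mu K/(\kappa n)$, where
$$\kappa=\min_{0<t<1}\frac1{t^2}\ln\frac{1+t}{1-t}\approx3.433 .$$
No deterministic rule that learns about $f$ only through these subproblems achieves a better constant, provided $K\ge1$ and $s$ is superpolynomial but subexponential in $n$. The order $\mu K/n$ is already optimal for subexponential $s\ge n^{2+\zeta}$, with $\zeta>0$ fixed. In this range we also close the logarithmic gap in the deterministic complexity of minimizing functions that are smooth relative to the entropy.

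## 1. Introduction

Consider the problem of minimizing a continuous convex function $f(x)$ on a feasible region $P=\{x:Ax=b,\ x\ge\mathbf 0\}$. Assume that $P$ lies in the unit simplex $\Delta$ of $R^s$ and contains a positive point. Fix a barrier constant $\mu>0$. Each positive probability vector $w$ then determines a unique positive point

$$M(w)=\arg\min_{x\in P}\Big\{f(x)-\mu\sum_{i=1}^s w_i\ln x_i\Big\}.\tag{1}$$

We call the computation of $x^k=M(w^k)$ and $f(x^k)$ a *barrier step*. The adaptive barrier method of Lange [11] takes $w^{k+1}=x^k$. Its distinguishing feature is that it reaches the minimum without ever reducing $\mu$. Lange proved convergence under nondegeneracy assumptions and raised the question of complexity.

An upper bound comes from the theory of entropy-like proximal methods [6, 9, 14]. Let $D(x\,\|\,y)=\sum_i x_i\ln(x_i/y_i)$, and let $x^*$ be a minimum point. Then

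$$f(x^n)-f(x^*)\le\frac{\mu D(x^*\,\|\,w^1)}{n}.\tag{2}$$

For uniform $w^1$ the divergence is at most $\ln s$.

Nothing in (1) forces the weights to equal the last iterate. One could extrapolate, as is often done for the EM algorithm [15]. For the Euclidean proximal point method, extrapolation improves the rate from $1/n$ to $1/n^2$ [7]. How far can (2) be improved while $\mu$ remains fixed?

To make the question precise, define a *weighting rule* to be a deterministic procedure that selects each $w^k$, and finally an output $\hat x\in P$, from the results of the preceding barrier steps. Its memory and arithmetic are unrestricted. Take $P=\Delta$, and consider the continuous convex functions having a minimum point with $D(x^*\,\|\,\mathbf 1/s)\le K$. The choice $K=\ln s$ admits every continuous convex function. Let $E(n,s,K)$ be the infimum, over weighting rules with $n$ steps, of the worst error $f(\hat x)-f(x^*)$ on this class.

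Our main result is that

$$E(n,s,K)\sim\frac{\mu K}{\kappa n},\qquad \kappa=\min_{0<t<1}\frac1{t^2}\ln\frac{1+t}{1-t}\approx3.433,\tag{3}$$

as $n\to\infty$ with $\ln n=o(\ln s)$, $\ln s=o(n)$, and $1\le K\le\ln s$. Under the same conditions the worst error of Lange's rule is asymptotic to $\mu K/n$. Thus in this regime the method can be accelerated by the factor $\kappa$ and by no more.

The upper bound in (3) holds in every dimension and for every feasible region $P$. It is attained by a momentum rule that needs no function values and only $O(s)$ extra operations per step. The lower bound uses continuously differentiable objective functions. It persists for $s\ge n^{2+\zeta}$, with $\zeta>0$ fixed, after multiplication by $1-2\ln n/\ln s$.

Section 2 shows that (2) is sharp for Lange's rule and describes the accelerated rule. Sections 3 and 4 prove the two halves of (3).

The closest earlier work concerns Bregman gradient methods, whose $1/n$ rate is established in [2]. Dragomir, Taylor, d'Aspremont, and Bolte [4] proved that rate optimal when the Bregman kernel may be chosen adversarially. Aguirre and Ostrovskii [1] ruled out acceleration for the entropy kernel by smoothing a convex function with the envelope associated with (1). Their lower bound has order $\mu/n$, against the upper bound $\mu\ln s/n$. Corollary 8 supplies the missing logarithm. Exact complexity constants are known for smooth Euclidean problems [5, 10], but we know of none for barrier steps.

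Several of our tools are borrowed. The accelerated rule is modeled on the momentum methods of [7, 10, 13]. The lower bound uses the resisting oracle of Nemirovsky and Yudin [12], local smoothing as in [1, 8], and rounding of extreme points as in [3].

## 2. An example and an accelerated algorithm

**Notation.** Superscripts index iterates and subscripts index components. For an index set $S$, write $x(S)=\sum_{i\in S}x_i$. The vector $\mathbf 1$ has all entries 1, and $e_i$ is the $i$th unit vector. Multiplying $f$ and $\mu$ by the same positive number leaves $M(w)$ unchanged, so we may normalize $\mu$ as convenient.

When $P=\Delta$ and $f$ is differentiable, the point $x=M(w)$ is characterized by the Lagrange conditions

$$\frac{\mu w_i}{x_i}=\lambda+\partial_if(x),\qquad \lambda=\mu-\sum_{j=1}^s x_j\,\partial_jf(x).\tag{4}$$

### 2.1. A theoretical example

Let $\mu=1$, $P=\Delta$, and $1\le K\le\ln s$, with $s$ large. Put $p=K/\ln s$, and define $\delta\in(0,1)$ by $(1-\delta)^{-n}=ps/\ln s$.

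Take $f(x)=\phi(x_1)$, where $\phi$ is convex and continuously differentiable, has slope $-\delta$ on $[0,\,p-p/\ln s]$, and vanishes on $[p,1]$. Then $x^*=(1-p)\mathbf 1/s+pe_1$ is a minimum point. By convexity of the divergence, $D(x^*\,\|\,\mathbf 1/s)\le p\ln s=K$.

In (4) we have $\lambda\ge1$, and therefore $x_1\le w_1/(1-\delta)$. Starting from uniform weights, Lange's rule gives $x_1^n\le p/\ln s$. Hence
$$f(x^n)-f(x^*)\ge\delta p\Big(1-\frac2{\ln s}\Big).$$
If $s\to\infty$ and $\ln s=o(n)$, the right side is asymptotic to $K/n$. The constant in (2) can therefore be improved only by changing the rule.

### 2.2. The constant $\kappa$

The derivative of the function minimized in (3) has the sign of
$$\frac t{1-t^2}-\ln\frac{1+t}{1-t}.$$
This expression vanishes at 0 and has derivative $(3t^2-1)/(1-t^2)^2$. It is negative at $3/4$ and positive at $4/5$. The minimum in (3) is thus attained at a unique point $\sigma\in(3/4,4/5)$; numerically $\sigma\approx0.7964$. With $q=(1-\sigma)/(1+\sigma)$, we have

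$$\kappa=\frac{\ln(1/q)}{\sigma^2}=\frac1{\sigma(1-\sigma^2)},\qquad 3<\kappa<4,\qquad q<\frac17 .\tag{5}$$

### 2.3. An accelerated version of the algorithm

Choose $0<\epsilon\le1/6$, and define
$$\frac1c=\frac1\kappa+\epsilon,\qquad \alpha=\frac{c-1}{c+1},\qquad \beta=1-\epsilon,\qquad n_0=\Big\lceil\frac{131}\epsilon\Big\rceil .$$
Then $2<c<4$ and $0<\alpha<\beta<1$. For $\tau<1$, let
$$\psi(\tau)=\begin{cases}0&\tau\le-\alpha,\\ \alpha\tau+\tau^2&-\alpha\le\tau\le\beta-\alpha,\\ \beta\tau&\beta-\alpha\le\tau<1.\end{cases}$$
In words, $\tau$ is multiplied by the number $\alpha+\tau$ truncated to $[0,\beta]$. It follows that

$$-\tfrac14\le\psi(\tau)<1,\qquad|\psi(\tau)|\le\beta|\tau|,\qquad\alpha\tau\le\psi(\tau)\le\alpha\tau+\tau^2.\tag{6}$$

The accelerated rule computes $x^1,\dots,x^{n_0}$ by Lange's rule and introduces a momentum vector $t^{n_0}=\mathbf 0$. For $k\ge n_0$ it sets

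$$\begin{aligned}
w_i^{k+1}&=\frac{x_i^k(1+t_i^k)^2}{Z_k},& x^{k+1}&=M(w^{k+1}),\\
\tau_i^{k+1}&=1-\frac{w_i^{k+1}}{x_i^{k+1}(1+t_i^k)},& t_i^{k+1}&=\psi(\tau_i^{k+1}),
\end{aligned}\tag{7}$$

where $Z_k=\sum_ix_i^k(1+t_i^k)^2$. By (6), all weights are positive and all $\tau_i^k<1$.

The following heuristic, which is not used in the proofs, explains $\kappa$. Ignore the damping $\psi$ and the normalization $Z_k$. Suppose that a component has $w_i^k/x_i^k=1-t^2$ at every step. Its momentum then settles at $t$, and its logarithm grows by $\ln[(1+t)/(1-t)]$ per step. Lemma 1 below bounds the error by an average of the quantities $1-w_i^k/x_i^k$. Thus $\kappa$ is the smallest logarithmic growth obtained per unit of error.

## 3. Convergence of the accelerated algorithm

In this section $P$ is any feasible region of the kind described in the introduction, and $w^1$ is any positive probability vector. Except in the statement of Theorem 4, we take $\mu=1$. Write $\delta_k=f(x^k)-f(x^*)$ and $\omega_i^k=w_i^k/x_i^k$. The first lemma is standard and contains (2).

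**Lemma 1.** *For any choice of weights and every $z\in P$,*
$$f(x^k)-f(z)\le\sum_iz_i(1-\omega_i^k).\tag{8}$$
*If the first $n$ steps follow Lange's rule, then*
$$n\delta_n+D(x^*\,\|\,x^n)\le D(x^*\,\|\,w^1).\tag{9}$$

*Proof.* The function minimized in (1) has a nonnegative directional derivative at $x^k$ in the direction $z-x^k$. By convexity of $f$, that derivative is at most $f(z)-f(x^k)-\sum_i\omega_i^k(z_i-x_i^k)$. Since $\sum_i\omega_i^kx_i^k=1$, inequality (8) follows.

Because $1-\omega\le-\ln\omega$, the right side of (8) is at most $D(z\,\|\,w^k)-D(z\,\|\,x^k)$. Under Lange's rule, the choice $z=x^{k-1}=w^k$ shows that $\delta_k\le\delta_{k-1}$ for $k\ge2$. Choosing $z=x^*$ and summing on $k$ gives (9). ∎

The rest of the analysis rests on the function
$$V(t)=\ln(1+t)+ct-\frac c2t^2 .$$
It is concave, vanishes at 0, and satisfies $0<V'(t)<7$ on $[-1/4,1]$.

**Lemma 2.** *For $-1/4\le t<1$ and $\tau<1$,*
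$$c\,[1-(1+t)(1-\tau)]\le\ln\frac{1+t}{1-\tau}+V(\psi(\tau))-V(t).$$

*Proof.* Abbreviate $\psi=\psi(\tau)$. The right side minus the left side equals
$$G=-\ln(1-\tau)+V(\psi)+\frac c2t^2-c\tau(1+t).$$
If $\tau\le-\alpha$, then $\psi=0$ and $G\ge|\tau|\,[c(1+t)-1]\ge0$.

In the other two cases we use $t^2/2-t\tau\ge-\tau^2/2$, which gives
$$G\ge-\ln(1-\tau)+V(\psi)-c\tau-\frac c2\tau^2.\tag{10}$$

Suppose that $\psi=\alpha\tau+\tau^2$. We have $-\ln(1-\tau)\ge\tau$, and $\ln(1+\psi)\ge\psi-\psi^2$ because $\psi\ge-1/4$. Since $(1+c)\alpha=c-1$, inequality (10) yields
$$G\ge(1+c)\psi-(c-1)\tau-\Big(1+\frac c2\Big)\psi^2-\frac c2\tau^2=\Big(1+\frac c2\Big)(\tau^2-\psi^2)\ge0 .$$

Finally, suppose that $\psi=\beta\tau$ with $\tau>0$. Put $\Lambda=\ln[(1+\tau)/(1-\tau)]$. Then $\ln(1+\tau)\le\tau\le\Lambda/2$, and $\tau^2\le\Lambda/\kappa$ by the definition of $\kappa$. Concavity gives $V(\beta\tau)\ge\beta V(\tau)$, so (10) implies
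$$\begin{aligned}
G&\ge\Lambda-\epsilon\ln(1+\tau)-c\epsilon\tau-c\tau^2\\
&\ge\Lambda\Big[1-\frac{(1+c)\epsilon}2-\frac c\kappa\Big]\ \ge\ \Lambda\Big[1-c\epsilon-\frac c\kappa\Big]=0 .
\end{aligned}$$
This covers all cases. ∎

To control the normalizing constants, define the moments
$$a_k=\sum_ix_i^kt_i^k,\qquad v_k=\sum_ix_i^k(t_i^k)^2,\qquad r_k=\sum_ix_i^k(\tau_i^k)^2 .$$
Then $Z_k=1+2a_k+v_k$ and $a_{n_0}=v_{n_0}=0$.

**Lemma 3.** *For $k\ge n_0$, the numbers $a_k$ are nonnegative, and $\delta_k+v_k$ is nonincreasing. With $T=\delta_{n_0}/\epsilon$,*
$$\sum_{k\ge n_0}v_k\le T,\qquad\sum_{k\ge n_0}a_k\le4T .$$

*Proof.* The definitions (7) give
$$\omega_i^{k+1}=(1+t_i^k)(1-\tau_i^{k+1}),\qquad x_i^{k+1}(1-\tau_i^{k+1})=\frac{x_i^k(1+t_i^k)}{Z_k}.\tag{11}$$
Consequently $x_i^{k+1}(1-\tau_i^{k+1})^2=x_i^k\omega_i^{k+1}/Z_k$. Summing the last two identities on $i$ and rearranging produces
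$$\sum_ix_i^{k+1}\tau_i^{k+1}=\frac{a_k+v_k}{Z_k},\qquad Z_kr_{k+1}=v_k+\sum_ix_i^k\omega_i^{k+1}-1 .$$

The first formula and (6) show that $a_{k+1}\ge\alpha(a_k+v_k)/Z_k$. By induction, $a_k\ge0$ and $Z_k\ge1$. Now use (6) again, and apply (8) at step $k+1$ with $z=x^k$. This gives
$$r_{k+1}\le v_k+\delta_k-\delta_{k+1},\qquad v_{k+1}\le\beta r_{k+1},\qquad a_{k+1}\le\alpha(a_k+v_k)+r_{k+1}.$$

The first two inequalities show that $\delta_k+v_k$ is nonincreasing. They also show that $R=\sum_{k=n_0+1}^nr_k$ satisfies $R\le\beta R+\delta_{n_0}$. Thus $\sum_{k=n_0}^nv_k\le R\le T$ for every $n$. Summing the third inequality gives
$$\sum_{k=n_0}^na_k\le\frac{1+\alpha}{1-\alpha}\,T=cT\le4T,$$
as required. ∎

**Theorem 4.** *Let $f$ be continuous and convex on $P$, with minimum point $x^*$, and let $0<\epsilon\le1/6$. For every $n>n_0$, the accelerated rule satisfies*
$$f(x^n)-f(x^*)\le\Big(\frac1\kappa+\epsilon\Big)\frac{\mu D(x^*\,\|\,w^1)}{n-n_0}.$$

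*Proof.* Put $\Phi_k=\sum_ix_i^*V(t_i^k)-D(x^*\,\|\,x^k)$. Apply Lemma 2 with $t=t_i^k$ and $\tau=\tau_i^{k+1}$, multiply by $x_i^*$, and sum on $i$. In view of (8) and (11),
$$c\,\delta_{k+1}\le\Phi_{k+1}-\Phi_k+\ln Z_k .\tag{12}$$
Here $\Phi_{n_0}=-D(x^*\,\|\,x^{n_0})$. By Lemma 3, $\sum_k\ln Z_k\le\sum_k(2a_k+v_k)\le9T$.

It remains to bound $\Phi_n$. On $[-1/4,1]$ we have $V(t)<3$, $V(t)\le(1+c)t$, and $|V(t)|\le7|t|$. Also $e^u\le1+u+2u^2$ for $u\le3$. Jensen's inequality and Lemma 3 therefore give
$$\Phi_n\le\ln\sum_ix_i^ne^{V(t_i^n)}\le(1+c)a_n+98v_n\le118T .$$

Sum (12) and add $c\sum_kv_k\le4T$. Since $\delta_k+v_k$ is nonincreasing,
$$c(n-n_0)\delta_n\le c\sum_{k=n_0+1}^n(\delta_k+v_k)\le D(x^*\,\|\,x^{n_0})+131T .$$
The choice of $n_0$ ensures $131T\le n_0\delta_{n_0}$. By (9), the right side is at most $D(x^*\,\|\,w^1)$. ∎

## 4. A lower bound for all weighting rules

From now on $P=\Delta$. We construct the objective function while the rule is running. A minimum point is hidden in several chains of nested index sets. Each barrier step reveals one more set in one chain, and the new set retains nearly the fraction $q$ of its predecessor. The next lemma selects it.

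**Lemma 5.** *Let $B$ be an index set with $|B|>7$, and let $w$ and $x$ be nonnegative vectors. There are disjoint sets $L,B'\subset B$ such that*

(a) $|B'|\ge q|B|-4$,

(b) $2\sigma\,w(B')\le(1-\sigma)\,w(L)$,

(c) $x(B')\le q\,x(B)$,

(d) $\sigma x(L)-\sigma^2x(B')\le\sigma^2x(B)$.

*Proof.* Delete from $B$ seven indices with the largest entries $x_i$, and call the remaining set $C$. If $\xi=\max_{i\in C}x_i$, then $x(C)+7\xi\le x(B)$.

Consider the polytope of vectors $y\in[0,1]^C$ satisfying
$$\sum_{i\in C}y_i=q|C|,\qquad\sum_{i\in C}y_iw_i=q\,w(C),\qquad\sum_{i\in C}y_ix_i=q\,x(C).$$
It contains $q\mathbf 1$, so it has an extreme point $y$. At most three entries of this point lie strictly between 0 and 1. Let $B'=\{i:y_i=1\}$ and $L=C\setminus B'$.

Then $|B'|\ge q(|B|-7)-3$, which implies (a). Part (c) is immediate. Part (b) follows from $w(B')\le q\,w(C)$ and $q/(1-q)=(1-\sigma)/(2\sigma)$.

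For (d), note that $x(B')\ge q\,x(C)-3\xi$. Hence
$$\sigma x(L)-\sigma^2x(B')=\sigma x(C)-\sigma(1+\sigma)x(B')\le\sigma^2x(C)+3\sigma(1+\sigma)\xi .$$
Since $\sigma>3/4$, we have $3(1+\sigma)\le7\sigma$, and (d) follows. ∎

We also need a smooth substitute for the maximum $g=\max_jg_j$ of finitely many affine functions, which we call *pieces*. For $\rho>0$, let
$$f(x)=\max_\theta\Big\{\sum_j\theta_jg_j(x)-\frac\rho2\sum_j\theta_j^2\Big\},\tag{13}$$
where $\theta$ ranges over probability vectors. The maximizing vector is unique. Thus $f$ is convex and continuously differentiable, with $\nabla f=\sum_j\theta_j\nabla g_j$.

Explicitly, $\theta_j=\max\{g_j(x)-z,0\}/\rho$, where $z$ makes the entries sum to 1. Since no entry exceeds 1, we have $z\ge g(x)-\rho$. Three facts follow.

(S1) If $\theta_j>0$, then $g_j(x)>g(x)-\rho$.

(S2) Adjoining pieces whose values at $x$ are at most $g(x)-\rho$ changes neither $f(x)$ nor $\nabla f(x)$.

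(S3) We have $f(x)\ge g(x)-\rho/2$, with equality if one piece exceeds all others at $x$ by at least $\rho$.

**Theorem 6.** *Let $m$ and $d$ be positive integers, let $0<p\le1$, and let $0<\eta\le1/4$. Put*
$$N=md,\qquad\nu=\frac pm,\qquad\gamma=\frac{\eta\nu}N,\qquad h=\lceil6q^{-d}\rceil,$$
*and suppose that*
$$s\ge\frac{4h(1+\ln N)}\gamma .\tag{14}$$
*For every weighting rule using fewer than $N$ barrier steps, there is a continuously differentiable convex function $f$ with a minimum point $x^*$ on $\Delta$ such that $D(x^*\,\|\,\mathbf 1/s)\le p\ln s$ and*
$$f(\hat x)-f(x^*)\ge\frac{\mu\nu(\sigma^2-2\eta)}{1+6\nu}.$$

*Proof.* Normalize so that $\mu=1+6\nu$, and take $\rho=\gamma/2$. We may assume that the rule uses exactly $N-1$ barrier steps. Treat its output as a final step with $w^N=x^N=\hat x$. Divide the $N$ steps into $m$ consecutive phases of length $d$.

*Construction.* Begin with the constant piece $\ell_0=\gamma-\sigma^2\nu$. When a phase starts at step $k$, choose a set $S$ of $h$ indices, disjoint from the sets of earlier phases, such that
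$$x^j(S)\le(k-j)\gamma/2\qquad\text{for }1\le j<k.\tag{15}$$

Such a set exists. Indeed, (14) implies $mh\le s/2$, so at least $s/2$ indices are unused. The vector $\sum_{j<k}x^j/(k-j)$ has total mass at most $1+\ln N$. Its $h$ smallest unused entries therefore sum to at most $2h(1+\ln N)/s\le\gamma/2$.

Having chosen $S$, adjoin the *guard*
$$2x(S)-3\nu .$$

At each step $k$ of the phase, apply Lemma 5 with $w=w^k$ and $x=x^{k-1}$, where $x^0=\mathbf 0$. Use $B=S$ at the first step of the phase and $B=B_{k-1}$ afterward. Call the resulting sets $L_k$ and $B_k$, and adjoin the *link*
$$\ell_k(x)=\sigma x(L_k)-\sigma^2x(B_k)-k\gamma .$$

Part (a) implies $|B'|+5\ge q(|B|+5)$. After $j$ applications in a phase, at least $6q^{j-d}-5$ indices thus remain. Hence the lemma always applies, and every $B_k$ is nonempty.

Let $f_k$ be the function (13) formed from the pieces adjoined through step $k$. For $k<N$, answer the $k$th barrier step using $f_k$. The final objective function is $f=f_N$.

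*The newest link is large.* We claim that
$$\ell_k(x^k)\ge\sigma^2x^k(B_k)-k\gamma\qquad\text{for }1\le k\le N.\tag{16}$$
This is equivalent to $2\sigma x^k(B_k)\le x^k(L_k)$. For $k=N$ it follows from part (b) of Lemma 5, because $x^N=w^N$.

Let $k<N$ and $x=x^k$. Each piece of $f_k$ other than $\ell_k$ has a constant coefficient on $L_k\cup B_k$, equal to $2$, $-\sigma^2$, or $0$. By (4), the ratio $\mu w_i^k/x_i$ has a constant value $u_B>0$ on $B_k$. On $L_k$ it has the value
$$u_L=u_B+\theta\sigma(1+\sigma),$$
where $\theta$ is the weight of $\ell_k$ in (13). By part (b), it suffices to prove $u_L/u_B\le1/(1-\sigma)$. This is clear if $\theta=0$.

Suppose that $\theta>0$. By (S1), every piece has value at most $\ell_k(x)+\rho\le x(S)$ at $x$. Applying this to the current guard gives $x(S)\le3\nu$. All constant terms are at least $-3\nu$, so the linear part of every piece is at most $6\nu$ at $x$. The multiplier in (4) therefore satisfies $\lambda\ge\mu-6\nu=1$.

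No piece has a coefficient below $-\sigma^2$. Hence $u_B\ge1-\sigma^2$, and
$$\frac{u_L}{u_B}\le1+\frac{\sigma(1+\sigma)}{1-\sigma^2}=\frac1{1-\sigma}.$$
This proves (16).

*Later pieces preserve earlier answers.* We next show that every piece adjoined after step $k$ has value at most $\ell_k(x^k)-\gamma/2$ at $x^k$. There are three cases, each to be compared with (16).

If $\ell_{k+1}$ belongs to the same phase as $\ell_k$, then part (d) gives
$$\ell_{k+1}(x^k)\le\sigma^2x^k(B_k)-(k+1)\gamma .$$

If $\ell_j$ belongs to that phase and $j\ge k+2$, then $L_j\subset B_{k+1}$. Part (c) and $q<\sigma$ give
$$\ell_j(x^k)\le\sigma q\,x^k(B_k)-j\gamma\le\sigma^2x^k(B_k)-j\gamma .$$

Finally, consider a phase starting at step $l>k$. By (15), its links have values at $x^k$ of at most
$$(l-k)\gamma/2-l\gamma\le-k\gamma-\gamma/2 .$$
Its guard has value at most $(l-k)\gamma-3\nu$. This is also at most $-k\gamma-\gamma/2$, because $N\gamma\le\nu/4$.

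By (S2), $f$ and $f_k$ have the same value and gradient at $x^k$. Thus $x^k$ satisfies (4) for $f$ whenever $k<N$. When run on $f$, the rule receives exactly the answers constructed above and returns $\hat x$.

*The minimum point.* Choose an index $i_j$ from the last set $B_{jd}$ of phase $j$, and define
$$x^*=(1-p)\frac{\mathbf 1}s+\nu\sum_{j=1}^me_{i_j}.$$
Convexity of the divergence gives $D(x^*\,\|\,\mathbf 1/s)\le p\ln s$.

The uniform part of $x^*$ assigns each set $S$ mass at most $h/s\le\gamma/4$. Therefore every link at $x^*$ is at most $\gamma/4-\sigma^2\nu-\gamma$, and every guard is at most $\gamma/2-\nu$. Both bounds are at most $-\sigma^2\nu=\ell_0-\gamma$. By (S3), $f(x^*)=\ell_0-\rho/2$, and this is the minimum of $f$.

On the other hand, (S3) and (16) give $f(\hat x)\ge-N\gamma-\rho/2$. It follows that
$$f(\hat x)-f(x^*)\ge\sigma^2\nu-(N+1)\gamma\ge\nu(\sigma^2-2\eta).$$
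Since $\mu=1+6\nu$, this is the asserted bound. ∎

The proof tolerates two further kinds of step. A barrier step may use a constant larger than $\mu$, since the estimate $\lambda\ge1$ remains valid. A step may also evaluate $f$ and $\nabla f$ at any point of $\Delta$; one then takes $w^k=x^k$ to be that point, as at step $N$. Thus line searches do not evade the bound when their evaluations are counted.

**Theorem 7.** *Fix $\zeta>0$. Let $n\to\infty$, and let $s$ and $K$ vary with $n$ so that*
$$s\ge n^{2+\zeta},\qquad\ln s=o(n),\qquad1\le K\le\ln s .$$
*Then*
$$1-\frac{2\ln n}{\ln s}-o(1)\ \le\ \frac{\kappa n}{\mu K}\,E(n,s,K)\ \le\ 1+O(n^{-1/2}).$$
*In particular, (3) holds if in addition $\ln n=o(\ln s)$.*

*Proof.* For the upper bound, apply Theorem 4 with $w^1=\mathbf 1/s$ and $\epsilon=n^{-1/2}$.

For the lower bound, apply Theorem 6 with
$$p=\frac K{\ln s},\qquad\eta=\frac1{\ln s},\qquad d=\left\lfloor\frac{\ln\big(s/(112\,n^2\ln^3s)\big)}{\ln(1/q)}\right\rfloor,\qquad m=\Big\lceil\frac{n+1}d\Big\rceil .$$
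Then $d\sim\ln(s/n^2)/\ln(1/q)$, so $d\to\infty$ and $d=o(n)$. For large $n$ we have
$$n<N\le2n,\qquad h\le7q^{-d},\qquad1+\ln N\le\ln s,\qquad\frac1\gamma\le4n^2\ln^2s .$$
The right side of (14) is consequently at most $112\,q^{-d}n^2\ln^3s\le s$.

Since $\nu\sim pd/n\to0$ and $\eta\to0$, Theorem 6 and (5) yield
$$E(n,s,K)\ge(1-o(1))\frac{\mu\sigma^2pd}n=(1-o(1))\,\frac{\mu K}{\kappa n}\,\frac{\ln(s/n^2)}{\ln s}.$$
This is the stated lower bound. ∎

### 4.1. Functions smooth relative to the entropy

Let $\Delta^+$ be the set of positive points of $\Delta$. A differentiable convex function $F$ on $\Delta^+$ is *$\mu$-smooth relative to the entropy* if $\mu\sum_iw_i\ln w_i-F(w)$ is convex. Gradients are taken along the simplex. On this class, mirror descent from the uniform vector has error at most $\mu\ln s/n$ [2].

**Corollary 8.** *Fix $\zeta>0$, and let $n\to\infty$ with $s\ge n^{2+\zeta}$ and $\ln s=o(n)$. Consider a deterministic method that evaluates $F$ and its gradient at $n$ points of $\Delta^+$ and returns a point $\hat w\in\Delta^+$. Its worst error $F(\hat w)-\inf F$ on the above class is at least*
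$$(1-o(1))\frac{\mu\ln(s/n^2)}{\kappa n}.$$
*Hence in this range mirror descent is optimal among such methods up to a factor depending only on $\zeta$.*

*Proof.* Given a continuous convex $f$ on $\Delta$, form the envelope used in [1],
$$F(w)=\min_{x\in\Delta^+}\{f(x)+\mu D(w\,\|\,x)\}.$$
The minimum is attained at $M(w)$. Joint convexity of $D$ makes $F$ convex. The function $F(w)-\mu\sum_iw_i\ln w_i$ is a minimum of affine functions and is therefore concave.

At each $w$, the convex function $F$ is touched from above by the smooth function $f(x)+\mu D(\,\cdot\,\|\,x)$ with $x=M(w)$. Thus $F$ is differentiable, and one barrier step determines both its value and its gradient at $w$.

Finally, $\inf F=\min f$ and $f(M(\hat w))\le F(\hat w)$. The method therefore yields a weighting rule with $n+1$ steps and output $M(\hat w)$ whose error is no larger. Apply Theorem 7 with $n+1$ steps, $K=\ln s$, and $\zeta/2$ in place of $\zeta$. ∎

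## 4. Discussion

Using the last iterate as the weight vector is the simplest way to adapt a barrier. In the range of Theorem 7 it already attains the best order available to a deterministic rule, including the dependence on dimension. The accelerated rule gains the factor $\kappa$ but gives up the guarantee that $f(x^k)$ decreases at every step. Lemma 3 provides a computable substitute, since
$$f(x^k)+\mu\sum_ix_i^k(t_i^k)^2$$
is nonincreasing.

The requirement that the weights sum to 1 is what keeps the barrier constant fixed. Smaller total weight amounts to a smaller $\mu$, and by (8) a single barrier step has error at most $\mu$. Our lower bound thus measures the cost of never weakening the barrier. It concerns rules that see $f$ only through their queries, and it does not restrict algorithms that inspect the data of a linear or quadratic program directly.

Some questions remain. When $s=n^a$ with $a>2$ fixed, the two constants in Theorem 7 differ by the factor $1-2/a$. We have not treated randomized rules. For the larger function class of Corollary 8 we have determined the optimal order but not the optimal constant. Finally, the number 131 in the definition of $n_0$ comes from crude estimates, and we make no claim about the practical performance of the accelerated rule.

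## References

1. J. M. Aguirre and D. M. Ostrovskii, *Entropy-smooth convex optimization cannot be accelerated*, arXiv:2607.27476 (2026).
2. H. H. Bauschke, J. Bolte, and M. Teboulle, *A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications*, Math. Oper. Res. **42** (2017), 330–348.
3. J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math. **3** (1981), 1–8.
4. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, *Optimal complexity and certification of Bregman first-order methods*, Math. Programming **194** (2022), 41–83.
5. Y. Drori, *The exact information-based complexity of smooth convex minimization*, J. Complexity **39** (2017), 1–16.
6. P. P. B. Eggermont, *Multiplicative iterative algorithms for convex programming*, Linear Algebra Appl. **130** (1990), 25–42.
7. O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim. **2** (1992), 649–664.
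8. C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity **31** (2015), 1–14.
9. A. N. Iusem, B. F. Svaiter, and M. Teboulle, *Entropy-like proximal methods in convex programming*, Math. Oper. Res. **19** (1994), 790–814.
10. D. Kim and J. A. Fessler, *Optimized first-order methods for smooth convex minimization*, Math. Programming **159** (2016), 81–107.
11. K. Lange, *An adaptive barrier method for convex programming*, Methods Appl. Anal. **1** (1994), 392–402.
12. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
13. Y. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl. **27** (1983), 372–376.
14. R. Polyak and M. Teboulle, *Nonlinear rescaling and proximal-like methods in convex optimization*, Math. Programming **76** (1997), 265–284.
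15. R. Varadhan and C. Roland, *Simple and globally convergent methods for accelerating the convergence of any EM algorithm*, Scand. J. Statist. **35** (2008), 335–353.
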